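# MAP LP Relaxations of Large Output Domain with Nearly Linear Communication and Sublinear Access to the Factor Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pairwise graphical model with $k$ labels per variable, each factor is a table of $k^2$ scores. Greedy methods for the LP relaxation of MAP inference try to avoid most of these entries by combining sparse messages with a data structure built for each factor, but their savings depend on the instance. We prove that both kinds of saving are possible on every instance, when the cost is the information exchanged or read and computation is not counted. For bounded factor scores, and up to factors polynomial in their bit length and in $\log(|\mathcal F|k/\epsilon)$, we show the following.

First, a coordinator with a private channel to each of the $|\mathcal F|$ factors can solve the relaxation to additive error $\epsilon$ with $|\mathcal F|k$ bits over the whole run. This is about the size of one round of message passing. Second, every table has an index, depending on that table alone, such that any model assembled from the tables can be solved by reading $|\mathcal F|k^{3/2}$ index bits and table entries. The worst-case index is found by exhaustive search. For i.i.d. instances, $\sqrt k$ training runs give the same bound in expectation. The first bound is optimal, and the second is optimal among indices that are read sequentially.

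## 1 Introduction

Maximum-a-Posteriori (MAP) inference asks for the highest-scoring assignment of a graphical model. It is NP-hard, and the standard tractable surrogate is its Linear Programming (LP) relaxation [2]. In applications such as protein design and graph matching, the number $k$ of labels is large. The pairwise tables, with $k^2$ entries each, then dominate the size of the problem, although a dual solution has only $2k$ numbers per factor.

Huang et al. [1] asked whether a solver can converge quickly while touching only a small part of each table. Their Greedy Direction Method of Multiplier (GDMM) keeps its messages sparse and searches each table through pre-sorted lists. It is very effective in their experiments. Its cost, however, depends on active sets that are observed rather than proved to be small, and its $\log(1/\epsilon)$ rate contains error-bound constants of the instance.

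There is a basic obstacle to a worst-case version. Cutting-plane methods whose rate has no condition number make $\tilde O(k)$ queries per factor [6], and each query is a vector of $2k$ numbers. Together, the queries to a factor are as long as its table. This paper asks whether the obstacle is real: can the relaxation be solved to high accuracy, on every graph, with much less than $k^2$ information per factor?

We show that it can, and our contribution has three parts. Here $\tilde O$ hides factors polynomial in $\log(|\mathcal F|k/\epsilon)$ and in the bit length of the factor scores, which lie in $[0,1]$.

1. **Sparse messages always suffice.** A deterministic protocol between a coordinator and the factors solves the relaxation with $\tilde O(|\mathcal F|k)$ bits in total. Each message names at most one state.
2. **Local data structures always suffice.** Each table can be indexed once, without knowing the graph, the other tables, the unary scores or $\epsilon$. A complete solve then reads $\tilde O(|\mathcal F|k^{3/2})$ bits.
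3. **Both exponents are tight.** The lower bounds hold for randomized algorithms. The second assumes that an index is read from its beginning, as ours is.

The upper bounds extend to factors of any order. These are bounds on communication and memory access, not on running time.

## 2 Related Work

Dual decomposition methods, including subgradient ascent [3] and AD³ [4], exchange a dense vector with every factor in every iteration. Their worst-case iteration bounds are polynomial in $1/\epsilon$. Frank-Wolfe variants [1, 5] converge faster, with constants that depend on the geometry of the problem. Dong et al. [6] removed condition numbers for sums of convex functions of $d_f$ variables each, using $\tilde O(\sum_f d_f)$ subgradient queries. Ghadiri et al. [7] obtained a protocol for this problem with $\tilde O(\sum_f d_f^2)$ bits, which for pairwise factors is the cost of sending all the tables.

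A different saving comes from constraints with short names. Blikstad et al. [8] solve two-party bipartite matching with nearly linear communication: the players announce violated constraints, and each recomputes the next query point. With private channels to many factors, every announcement must be forwarded to all of them. The best bound we know how to derive from [6, 7, 8] is therefore $\tilde O(|\mathcal F|k\min\{k,|\mathcal F|\})$. We remove the last factor. Like [8], and unlike [6, 7], we use the fact that the possible constraint normals are public.

On the data structure side, Larsen and Williams [9] showed that storing a few past queries lets one test a submatrix of a Boolean $k\times k$ matrix for emptiness with $\tilde O(k^{3/2})$ probes. Chakraborty, Kamma and Larsen [10] obtained this bound for a Boolean matrix-vector product, with a matching tradeoff between side information and probes. These results price a single query, so applying them to each of $k$ queries costs more than reading the table. We obtain the same bound for an entire LP solve with numerical scores. We know of no earlier worst-case bound of the form $|\mathcal F|k^{2-\Omega(1)}$ for this task.

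## 3 Algorithm

We first state the problem and the two cost models (Sec. 3.1). We then describe the protocol (Sec. 3.2) and the index (Sec. 3.3).

### 3.1 Lagrangian Dual for MAP Inference

Consider a factor graph with $m=|\mathcal F|$ factors, each of order at most $r$. Factor $f$ has an ordered state set $\mathcal Y_f$ of size $N_f$, and scores $\theta_f(y)\in[0,1]$ given as $B$-bit binary fractions. Unary scores $\theta_i$ are arbitrary. The LP relaxation is

$$\max\ \sum_i\theta_i^Tx_i+\sum_f\theta_f^Tp_f\quad\text{s.t.}\quad M_{if}\,p_f=x_i\ \text{ for all } i\in\partial(f),\tag{1}$$

where $x_i$ and $p_f$ are probability vectors and $M_{if}$ takes the marginal on variable $i$.

We solve the more general problem of minimizing

$$D(\mu)=\psi(\mu)+\sum_f\max_{y\in\mathcal Y_f}\big[\theta_f(y)+\langle a_y,\mu_f\rangle\big],\qquad \mu_f\in[-1,1]^{d_f}.\tag{2}$$

Here $\psi$ is any finite convex function, and the $a_y$ are public vectors with $\|a_y\|_1\le r$. For MAP inference, $a_y$ is the indicator vector of the labels in $y$, and

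$$\psi(\mu)=\sum_i\max_{x}\Big[\theta_i(x)-\sum_{f\in\partial(i)}\mu_{if}(x)\Big].$$

For active sets $\mathcal A=(\mathcal A_f)$, let $D^*_{\mathcal A}$ be the minimum of (2) when each inner maximum is restricted to active states. An *$\epsilon$-certificate* is a pair $(\mu,\mathcal A)$, together with the active scores, such that $D(\mu)\le D^*_{\mathcal A}+\epsilon$. It proves that $\mu$ is $\epsilon$-optimal. In the MAP case it also yields an $\epsilon$-optimal point of (1), by Lemma 1.

We use two cost models. In both, local computation is exact and free.

- **Communication.** A coordinator knows $\psi$, and only factor $f$ knows $\theta_f$. The coordinator addresses factors over private channels, and they reply. The cost is the total number of bits.
- **Indexed access.** Each table comes with an *index*, a bit string determined by that factor's own scores and vectors $a_y$. The solver knows $\psi$. Reading a table entry costs 1, and reading the first $j$ bits of an index costs $j$.

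Throughout, $\epsilon\le1/2$, and we write

$$n_f=d_f+1,\qquad n=\sum_fn_f,\qquad N=\sum_fN_f,\qquad \ell=\lceil\log_2(nr/\epsilon)\rceil.$$

### 3.2 Sparse Message Passing for Factors of Large Domain

We bisect on the optimal value. Algorithm 1 tests one level $\gamma$ by a cutting-plane method whose query points are never transmitted. Each factor keeps its own estimate of the query point, and the coordinator sends only corrections.

**Constraints.** Let $z_f=(\mu_f,\alpha_f)$ range over $[-1,1]^{d_f}\times[-r,r+2]$. A state $y$ defines the slack

$$s_y(z)=\alpha_f-\theta_f(y)-\langle a_y,\mu_f\rangle.$$

We also keep in $\mathcal A_f$ the $2n_f$ box constraints with slacks $r+3\pm(z_f)_j$. Write $g_e$ for the gradient of a slack $s_e$, and $\|g\|_\Sigma^2=g^T\Sigma g$. On the domain, box slacks are at least 1, and every slack is at most $\Lambda=2r+5$. Also $\|g_e\|_2\le\Lambda$. Set

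$$\xi=\frac{\epsilon}{4m},\qquad \lambda=\ln\frac{\Lambda^2}{\xi},\qquad h=\lceil\log_2(103n\lambda+2)\rceil .$$

Both $\lambda$ and $h$ are $O(\ell)$.

**The center.** The coordinator's point $z^t$ minimizes

$$F(z)=\sum_f\Big[50\lambda\,\beta_f(z)+\sum_{e\in\mathcal A_f}\ln\frac{\Lambda}{s_e(z)}\Big]\tag{3}$$

over points of the domain with positive active slacks and $\psi(\mu)+\sum_f\alpha_f\le\gamma$. Here

$$\beta_f(z)=\min\Big\{\ln\frac{\Lambda^{2n_f}}{\det\Sigma}\ :\ \Sigma\succ0,\ \ \|g_e\|_\Sigma\le s_e(z)\ \text{ for all }e\in\mathcal A_f\Big\}.\tag{4}$$

The term $\beta_f$ measures the largest inscribed ellipsoid centered at $z_f$, and it bounds the number of cuts. The logarithmic terms bound how much the slacks move.

**The state of a factor.** Each active constraint has a scale $\hat s_e$, a power of two. Each time this scale is set, a new *copy* of $e$ is born and its previous copy dies. The factor holds registers $u_0,\dots,u_{h-1}$. These are vectors with one coordinate per copy, equal to zero at birth. Identifying each active $e$ with its live copy, define

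$$H=\sum_{e\in\mathcal A_f}\frac{g_eg_e^T}{\hat s_e^2},\qquad \hat\sigma_y=\|g_y\|_{H^{-1}},\qquad c_y(e)=\frac{g_y^TH^{-1}g_e}{\hat\sigma_y\,\hat s_e},$$

with $c_y$ zero on all other copies. Direct computation gives $\|c_y\|_2=1$. The factor's estimate of the center is

$$\hat z_f=\arg\min_{z\in\mathbb R^{n_f}}\sum_{e\in\mathcal A_f}\Big(\frac{s_e(z)}{\hat s_e}-\sum_ju_j(e)\Big)^2.\tag{5}$$

None of these quantities uses the score of an inactive state, so the coordinator can compute all of them.

**Instructions.** The factor obeys five instructions, written in a self-delimiting code.

- START$(r,h)$: discard all copies, reset $\mathcal A_f$ to the box constraints and the first state, and reply with that state's score.
- SCALE$(e,i)$: set $\hat s_e=2^i$.
- CLEAR$(j)$: set $u_j=0$.
- STEP$(j,y,\pm)$: add $\pm c_y/(4h)$ to $u_j$.
- ASK: report the first state $y$ with $s_y(\hat z_f)<\hat\sigma_y/4$, together with its score, and add it to $\mathcal A_f$. If there is no such state, reply NONE.

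**Updating the registers.** Let $v^t$ have coordinate $s_e(z^t)/\hat s_e$ on each copy that is alive after line 3 of iteration $t$, and zero elsewhere. Let $v^0=0$.

Suppose binary digit $j$ of $t$ is 1, and let $t'$ be $t$ with digits $0,\dots,j$ cleared. The *target* of register $j$ is then $\Delta_j=v^{t'+2^j}-v^{t'}$. The targets sum to $v^t$, and a target is constant for as long as its digit stays 1.

**Algorithm 1** Test of a level $\gamma$

```
Send START to every factor.
for t = 1, 2, ... do
  1. If D*_A > γ − ε/4, return A.
  2. Compute z^t = (μ^t, α^t) from (3).
  for each factor f do
    3. For each e in A_f that is new or has s_e(z^t)/ŝ_e outside [1,8],
       send SCALE so that this ratio lies in [2,4).
    4. CLEAR each nonzero register whose digit in t is 0.
    5. While some state y has |<c_y, v^t − Σ_j u_j>| > 1/4:
         pick a 1-digit j of t with |<c_y, Δ_j − u_j>| > 1/(4h),
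         and send STEP(j, y, sign of this inner product).
    6. If f received an instruction in lines 3-5, send ASK.
  7. If no state was reported in this iteration, return μ^t.
```

The digit $j$ in line 5 exists by the triangle inequality.

### 3.3 A Pre-Built Index for Each Factor

A *transcript* of factor $f$ is a legal sequence of instructions, interleaved with the replies that $f$ gives to them. At each ASK, the preceding part of the transcript determines thresholds

$$\tau(y)=\hat\alpha_f-\langle a_y,\hat\mu_f\rangle-\hat\sigma_y/4.$$

The reply is the first $y$ with $\theta_f(y)>\tau(y)$. It therefore certifies $\theta_f(y)\le\tau(y)$ for every state that was passed over, and a reply of NONE passes over all states.

Let $U_\pi(y)$ be the smallest bound on $\theta_f(y)$ certified in this way by a transcript $\pi$, or $+\infty$ if there is none. For a set $S$ of transcripts, let $U_S=\min_{\pi\in S}U_\pi$. Then $U_S\ge\theta_f$. A short transcript can thus encode an upper bound on the whole table.

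The index lists sets $S_1,S_2,\dots$ in order, one for each $i$ with $2^i\le N_f$. The set $S_i$ consists of $O(\sqrt{N_f/2^i})$ transcripts of length at most $2^i$, chosen by Lemma 6. The solver runs the protocol itself and answers each ASK as follows.

**Algorithm 2** Answering ASK from the index

```
1. Let i be least such that the current transcript, followed by
   any reply, has at most 2^i bits.
2. If 2^i > N_f, read the whole table and answer directly.
   Otherwise read the index through S_i.
3. Scan the states in order. Skip y if U_{S_i}(y) ≤ τ(y).
   Otherwise read θ_f(y); if θ_f(y) > τ(y), report y and stop.
4. If no state was reported, reply NONE.
```

Everything read is remembered for the rest of the solve.

## 4 Convergence Analysis

We now state the guarantees. They hold for every instance of (2), in the cost models of Sec. 3.1.

**Theorem 1 (Communication).** *Bisection with Algorithm 1 deterministically finds an $\epsilon$-certificate using $O(n\ell^8)$ instructions. The total number of bits is at most*

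$$b=O\big(n\,\ell^8\,(\ell+B+\log N)\big).$$

*For pairwise MAP inference with at most $k$ labels per variable, $b=\tilde O(|\mathcal F|k)$.*

**Theorem 2 (Indexed access).** *Every table has an index of $O(N_f)$ bits with the following property. For every instance built from indexed tables, and every $\epsilon\le 1/2$, a deterministic solver finds an $\epsilon$-certificate at total cost $O(\sqrt{Nb})$. For MAP inference with factors of constant order $r$, this is $\tilde O(|\mathcal F|k^{(r+1)/2})$, and in the pairwise case it is $\tilde O(|\mathcal F|k^{3/2})$.*

The index of Theorem 2 is found by exhaustive search. In structured prediction, the tables are often fixed while the unary scores vary with the input, and then no search is needed.

**Corollary 1 (Index from training data).** *Fix the tables and $\epsilon$, and let $\psi$ be drawn from any distribution. Store, as each factor's index, its transcripts on $L$ independent instances. On a fresh instance, the solver always finds an $\epsilon$-certificate, and its expected cost is at most $(L+1)b+N/(L+1)$. For pairwise MAP inference and $L=\lceil\sqrt k\rceil$, this is $\tilde O(|\mathcal F|k^{3/2})$.*

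The analysis builds on several known ideas:

- the inscribed ellipsoid method [12], one barrier per component [6], and the mixing of a volume term with a logarithmic barrier [13];
- dyadic time windows, as in robust interior point methods [14];
- perceptron-style corrections against a list of linear queries, as in [15];
- stored queries [9], chosen here by the stable committee argument of [16].

The main new step is to show that the movement of the active slacks pays for tracking the center in the directions of all inactive states. Section 7 gives the outline and Section 8 the details.

## 5 Lower Bounds

**Theorem 3.** *For all sufficiently large $k$ and every $m'\ge1$, there is a pairwise factor graph with $3m'$ factors and at most $k$ labels per variable for which the following holds, with $B=O(\log k)$ and $\epsilon=1/(8k^2)$. Suppose a randomized algorithm, on every choice of scores, outputs the node marginals of an $\epsilon$-optimal point of (1) with probability at least $2/3$. Then its worst-case cost is $\Omega(m'k)$ in the communication model. In the indexed access model it is $\Omega(m'k^{3/2})$, however the indices are chosen.*

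The second bound adapts the tradeoff of [10] to many tables. We give a direct proof.

**The instances.** Let $w$ be the largest power of two with $2w^2\le k$. Put $q=w^2$ and $\kappa=1/(2q)$. A gadget is defined by a matrix $A\in\{0,1\}^{q\times q}$ and a nonempty set $V$ of columns. It has variables $R=(a,c)\in\mathbb Z_q\times\{0,1\}$, $Z\in\mathbb Z_q$ and $C\in[q]$, and three factors:

- two factors on $(R,Z)$, with scores $\mathbf 1[Z=a]$ and $\mathbf 1[Z=a+1]$;
- one factor on $(R,C)$, with score $\kappa A(a,C)$ if $c=1$ and $\kappa/2$ if $c=0$.

The unary score of $C$ is $0$ on $V$ and $-1$ elsewhere. All other unary scores are zero. The graph is a disjoint union of $m'$ gadgets.

Split the columns into $w$ blocks $V_1,\dots,V_w$ of width $w$. A *cell* is the part of a row that lies in one block, so there are $w^3$ cells. Independently for each cell, choose a uniform position and a uniform bit. Write the bit at that position, and write zero in the rest of the cell. Different gadgets get independent matrices.

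## 6 Conclusions and Future Work

With computation free, a high-accuracy solution of the pairwise relaxation costs $\tilde\Theta(k)$ bits of communication per factor on average. With sequentially read local indices, it costs $\tilde\Theta(k^{3/2})$ reads per factor on average. Neither bound needs sparse optimal messages or a condition number.

Running time is a separate matter. By Lemma 7, solving one gadget computes a Boolean matrix-vector product. Time $O(k^{2-\delta})$ per factor after polynomial preprocessing would therefore refute the online matrix-vector conjecture [11]. Two questions remain open: whether a worst-case index can be built in polynomial time, and whether random access to the index can beat $k^{3/2}$.

## 7 Proof Roadmap

The first lemma connects certificates to the relaxation.

**Lemma 1 (Primal recovery).** *For MAP inference, an $\epsilon$-optimal feasible point of (1) can be computed from an $\epsilon$-certificate with no further access to the tables.*

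Now fix one run of Algorithm 1. Let $1,\dots,T$ be the iterations that reach line 2. Let $F_t$ be the function (3) in iteration $t$, and put $\Phi_t=F_t(z^t)$. Let $\Sigma_f^t$ attain (4) at $z^t$.

**Lemma 2 (Replies).** *If factor $f$ reports $y$ in iteration $t$, then $s_y(z^t)\le\frac12\|g_y\|_{\Sigma_f^t}$. If it reports nothing, then $s_y(z^t)\ge0$ for all $y\in\mathcal Y_f$.*

**Lemma 3 (Progress).** *At most $103n\lambda$ states are reported before iteration $T$, so $T<2^h$. Moreover, $0\le\Phi_t\le206n\lambda^2$ for all $t\le T$.*

A *window* is an interval $(t',t]\subseteq(0,T]$ such that $t-t'=2^j$ and $2^j$ divides $t'$, for some $j\ge0$. If $t'\ge1$ and $e$ is active at the start of iteration $t'$, define

$$\delta_e(t',t)=\min\Big\{1,\ \ln^2\frac{s_e(z^t)}{s_e(z^{t'})}\Big\}.$$

**Lemma 4 (Movement).** *The sum of $\delta_e(t',t)$ over all windows and constraints for which it is defined is $O(n\ell^3)$.*

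**Lemma 5 (Tracking).** *The run uses $O(n\ell^7)$ instructions.*

The index relies on the following form of the stable committee theorem [16]. We include a proof for completeness.

**Lemma 6.** *Let $\mathcal U$ be a finite nonempty set of functions $\mathcal Y\to\mathbb R\cup\{+\infty\}$, and let $L\ge1$. There is $S\subseteq\mathcal U$ with $|S|\le3L$ such that every $U\in\mathcal U$ satisfies $U(y)<\min_{U'\in S}U'(y)$ for at most $8|\mathcal Y|/L$ states $y$.*

The last two lemmas concern the instances of Section 5.

**Lemma 7.** *The node marginals of any $1/(8k^2)$-optimal point of (1) determine $\max_{j\in V}A(a,j)$ for every gadget and every row $a$.*

**Lemma 8.** *A decision tree that reads at most $w^4/200$ entries of the random matrix $A$ guesses at least 55% of the cell bits correctly with probability at most $2e^{-w^3/5000}$.*

**Proof of Theorem 1.** Send START to every factor, and let $\mu$ attain $D^*_{\mathcal A}$. Then $D(\mu)\le D^*_{\mathcal A}+(2r+1)m$. Maintain a lower bound witnessed by some $\mathcal A$ and an upper bound witnessed by some $\mu$, and run Algorithm 1 at their midpoint $\gamma$.

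The run returns either $\mathcal A$ with $D^*_{\mathcal A}>\gamma-\epsilon/4$, or a vector $\mu^t$. In the second case, Lemma 2 gives $D(\mu^t)\le\psi(\mu^t)+\sum_f\alpha_f^t\le\gamma$. A gap $G$ thus becomes at most $G/2+\epsilon/4$, so $O(\ell)$ runs give an $\epsilon$-certificate. By Lemma 5, they use $O(n\ell^8)$ instructions.

Since $0\le\ln(\Lambda/s_e(z^t))\le\Phi_t$, the exponent in a SCALE instruction has $O(\ell)$ bits. Hence each instruction and each reply has $O(\ell+B+\log N)$ bits. ∎

**Proof of Theorem 2.** For each $i$ with $2^i\le N_f$, apply Lemma 6 to the functions $U_\pi$ of all transcripts of length at most $2^i$, with $L=\lceil\sqrt{N_f/2^i}\rceil$. This defines $S_i$ from the factor alone. Storing $S_i$ takes $O(\sqrt{N_f2^i})$ bits, and these sizes sum to $O(N_f)$.

Since $U_{S_i}\ge\theta_f$, Algorithm 2 gives exactly the reply that the factor would give. The solver therefore reproduces the protocol.

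Consider the calls to factor $f$ that use a given $S_i$, and let $\pi$ be the transcript after the last of them. Its length is at most $2^i$. If one of these calls reads $y$ and passes over it, then

$$U_\pi(y)\le\tau(y)<U_{S_i}(y).$$

By Lemma 6, at most $8\sqrt{N_f2^i}$ states have this property. At most $2^i\le\sqrt{N_f2^i}$ further states are reported. If instead $2^i>N_f$, reading the whole table costs $N_f\le\sqrt{N_f2^i}$.

Let $b_f$ be the final length of the transcript of $f$, plus the maximum length of a reply. Summing the geometric series over $i$, factor $f$ costs $O(\sqrt{N_fb_f})$. Theorem 1 gives $\sum_fb_f=O(b)$, so by Cauchy–Schwarz the total is $O(\sqrt{Nb})$. ∎

**Proof of Corollary 1.** Read all stored transcripts, at cost at most $Lb$, and use them in line 3 of Algorithm 2. At most $b$ entries appear in replies. Any other entry $y$ is read only if the new transcript's bound $U_\pi(y)$ is strictly below all $L$ stored bounds. Transcripts do not depend on the index, so these $L+1$ bounds are i.i.d. The event therefore has probability at most $1/(L+1)$. ∎

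**Proof of Theorem 3.** For communication, take $V=V_1$ in every gadget. By Lemma 7, a correct output determines $m'q$ independent uniform bits. For fixed coins, a protocol that exchanges at most $b'$ bits has at most $2^{b'+1}$ possible outputs. Hence $b'=\Omega(m'q)=\Omega(m'k)$.

For indexed access, suppose the cost is always at most $m'Q$. If $Q>w^3/4000$ we are done, so assume otherwise. Take $V=V_J$ in every gadget, with $J$ uniform in $[w]$. For some gadget, the expected cost spent on its $(R,C)$ factor is at most $Q$. Stop the solver when that cost would exceed $20Q$. By Markov's inequality, it still succeeds with probability at least $2/3-1/20>0.6$.

Fix the coins and the other gadgets' matrices so that this remains true over $J$ and the chosen gadget's matrix $A$. This also fixes all the other indices, because each depends only on its own table.

Run the stopped solver for every $J\in[w]$, and use Lemma 7 to guess all $w^3$ cell bits. This reads at most the first $20Q$ bits of the index and at most $20Qw\le w^4/200$ entries of $A$. The expected fraction of correct guesses is at least $0.6$, so the fraction is at least $0.55$ with probability at least $1/9$.

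There are fewer than $2^{20Q+1}$ possible index prefixes, and fixing one makes the procedure a decision tree. Lemma 8 and a union bound give

$$\tfrac19\le2^{20Q+1}\cdot2e^{-w^3/5000}.$$

Thus $Q=\Omega(w^3)=\Omega(k^{3/2})$. ∎

## 8 Proof of Lemmas

**Proof of Lemma 1.** By the minimax theorem, $D^*_{\mathcal A}$ is the maximum of

$$\sum_i\theta_i^Tx_i+\sum_f\theta_f^Tp_f-\sum_f\sum_{i\in\partial(f)}\|M_{if}p_f-x_i\|_1$$

over probability vectors with each $p_f$ supported on active states. Compute a maximizer, which needs only the active scores.

For each $f$, draw $y\sim p_f$. Then redraw each coordinate $i$ according to a maximal coupling of $M_{if}p_f$ with $x_i$. The resulting distribution $p'_f$ has marginals $x_i$. The state changes with probability at most $\frac12\sum_i\|M_{if}p_f-x_i\|_1$, and scores lie in $[0,1]$. So $(x,p')$ is feasible for (1), with value at least $D^*_{\mathcal A}\ge D(\mu)-\epsilon$. By weak duality, $D(\mu)$ is at least the optimum of (1). ∎

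**Proof of Lemma 2.** The loop in line 5 terminates, because each STEP lowers some $\|\Delta_j-u_j\|_2^2$ by a fixed amount (see (9) below). The normal equations of (5) give

$$\hat z_f-z_f^t=H^{-1}\sum_{e}\frac{g_e}{\hat s_e}\Big(\sum_ju_j(e)-v^t(e)\Big).$$

Hence, after line 5, every state satisfies

$$|s_y(\hat z_f)-s_y(z^t)|=\hat\sigma_y\,\Big|\Big\langle c_y,\ \sum_ju_j-v^t\Big\rangle\Big|\le\hat\sigma_y/4.\tag{6}$$

Suppose $f$ reports nothing. If it was asked, then $s_y(\hat z_f)\ge\hat\sigma_y/4$ for all $y$. If it was not asked, its state is unchanged since its last ASK. That ASK returned NONE, since a report triggers a SCALE in the next iteration. So the same inequalities hold. In both cases, (6) gives $s_y(z^t)\ge0$.

If $f$ reports $y$, then (6) gives $s_y(z^t)<\hat\sigma_y/2$. It remains to show that $H^{-1}\preceq\Sigma$, where $\Sigma=\Sigma_f^t$. The optimality conditions of (4) give

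$$\Sigma^{-1}=\sum_e\omega_e\,\frac{g_eg_e^T}{s_e(z^t)^2},\qquad\omega_e\ge0,$$

with $\omega_e>0$ only if $\|g_e\|_\Sigma=s_e(z^t)$. Each summand is at most $\Sigma^{-1}$ in the semidefinite order. So $\omega_e\|g_e\|_\Sigma^2\le s_e(z^t)^2$, and therefore $\omega_e\le1$. Since $\hat s_e\le s_e(z^t)$, we get $\Sigma^{-1}\preceq H$. ∎

**Proof of Lemma 3.** The function $\beta_f$ is convex, because (4) is jointly convex in $z$ and $\Sigma^{1/2}$. The box constraints give $\Sigma_{jj}\le\Lambda^2$, so $\beta_f\ge0$ by Hadamard's inequality. All terms of (3) are thus nonnegative, and adding constraints can only increase $F$.

*Upper bound on the potential.* Let $C_t$ be the number of states reported before iteration $t$. Then at most $3n+C_t$ constraints are active. Take $\mu$ attaining $D^*_{\mathcal A}\le\gamma-\epsilon/4$, and let each $\alpha_f$ exceed its restricted maximum by $\xi$. This point is feasible for (3), and all its active slacks are at least $\xi$. In particular, the minimizer $z^t$ exists. Using $\Sigma=(\xi/\Lambda)^2I$ gives $\beta_f\le2n_f\lambda$, so

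$$\Phi_t\le100n\lambda^2+(3n+C_t)\lambda.\tag{7}$$

*Gain from a report.* Fix $f$ and $t<T$. Write $\Sigma,\Sigma'$ for the matrices in iterations $t$ and $t+1$, and put $d=z_f^{t+1}-z_f^t$. By simultaneous diagonalization and rescaling, choose coordinates in which $\Sigma$ is diagonal and $\Sigma'=\Sigma^{-1}$. Ratios of determinants are unaffected. In these coordinates, Cauchy–Schwarz gives $\|g\|_2^2\le\|g\|_\Sigma\|g\|_{\Sigma'}$ for every $g$. Consider

$$W_1=I+\tfrac14dd^T,\qquad W_2=\tfrac14(\Sigma+\Sigma'+2I).$$

Let a constraint of $F_t$ have gradient $g$ and slacks $s,s'$ at the two centers. Then

$$\|g\|_{W_1}^2\le ss'+\tfrac14(s-s')^2=\Big(\frac{s+s'}2\Big)^2,\qquad \|g\|_{W_2}^2\le\Big(\frac{s+s'}2\Big)^2.$$

So both matrices are feasible for (4) at the midpoint $\bar z$ of the two centers, with the constraints of $F_t$. Both are $\succeq I$. Hence $\det W_i\ge1$, and $\det W_i\ge\|g\|_{W_i}^2/\|g\|_2^2$ for every $g\ne0$.

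Now suppose $f$ reports $y$ in iteration $t$. Put $\sigma=\|g_y\|_\Sigma$ and $\sigma'=\|g_y\|_{\Sigma'}$, and let $s,s'$ be the two slacks of $y$. Then

$$\det W_1\ge1+\frac{(s'-s)^2}{4\sigma\sigma'},\qquad\det W_2\ge1+\frac{(\sigma-\sigma')^2}{4\sigma\sigma'}.$$

We have $s\le\sigma/2$ by Lemma 2, and $s'\ge\sigma'$ because $y$ is active in iteration $t+1$. There are two cases.

- If $\sigma'\le3\sigma/4$, then $\sigma-\sigma'\ge\max\{\sigma/4,\sigma'/3\}$.
- Otherwise, $s'-s\ge\sigma'-\sigma/2\ge\max\{\sigma/4,\sigma'/3\}$.

In either case, one of the determinants is at least $49/48$, while $\sqrt{\det\Sigma\det\Sigma'}=1$. Summing over factors and using convexity of the logarithmic terms,

$$\Phi_t\le F_t(\bar z)\le\tfrac12(\Phi_t+\Phi_{t+1})-50\lambda\ln\tfrac{49}{48}\cdot(C_{t+1}-C_t).$$

Since $100\ln(49/48)>2$, we obtain $\Phi_t\ge2\lambda C_t$. Combining this with (7) gives $C_t\le103n\lambda$, and then $\Phi_t\le206n\lambda^2$. Every iteration before $T$ has a report, so $T\le103n\lambda+1<2^h$. ∎

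**Proof of Lemma 4.** Let $1\le t'<t\le T$. For each constraint $e$ of $F_{t'}$, put $\rho_e=s_e(z^t)/s_e(z^{t'})$. Write $F_{t'}=G+P$, where $P$ is the sum of the logarithmic terms and $G$ is convex.

The point $z^t$ is feasible in iteration $t'$. So the directional derivative of $F_{t'}$ at $z^{t'}$ toward $z^t$ is nonnegative. The derivative of $P$ is $-\sum_e(\rho_e-1)$, and convexity of $G$ then gives

$$G(z^t)-G(z^{t'})\ge\sum_e(\rho_e-1).$$

Add $P(z^t)-P(z^{t'})=-\sum_e\ln\rho_e$, and use $\Phi_t\ge F_{t'}(z^t)$:

$$\Phi_t-\Phi_{t'}\ge\sum_e(\rho_e-1-\ln\rho_e)\ge\frac13\sum_e\delta_e(t',t).\tag{8}$$

The last step uses $e^x-1-x\ge\frac13\min\{1,x^2\}$.

For each of the at most $h$ window lengths, (8) telescopes over the windows of that length. The total is at most $3h\Phi_T=O(n\ell^3)$. ∎

**Proof of Lemma 5.** *SCALE instructions.* Suppose a copy of $e$ is born in iteration $t_0$ and dies in iteration $t_1$. Its ratio $s_e/\hat s_e$ moved from $[2,4)$ to outside $[1,8]$, so $\ln s_e$ changed by at least $\ln2$. The interval $(t_0,t_1]$ is a disjoint union of at most $2h$ windows. By Cauchy–Schwarz, the values $\delta_e$ on these windows sum to at least

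$$\min\Big\{1,\ \frac{(\ln2)^2}{2h}\Big\}\ge\frac1{5h}.$$

Different copies of $e$ use different windows, so Lemma 4 allows only $O(n\ell^4)$ deaths. Adding the first copy of each constraint, the number of copies is $O(n\ell^4)$. This is also the number of SCALE instructions.

*Total size of the targets.* Let $E$ be the sum of $\|v^t-v^{t'}\|_2^2$ over all factors and all windows $(t',t]$. Live coordinates lie in $[1,8]$, so the contributions are as follows.

- A copy of $e$ that is alive at both ends of a window contributes at most $64\,\delta_e(t',t)$.
- A copy that is alive at exactly one end contributes at most 64. For each copy, this happens in at most two windows of each length.
- A copy that is alive at neither end contributes nothing.

Hence $E=O(n\ell^3)+O(h\cdot n\ell^4)=O(n\ell^5)$.

*STEP instructions.* When digit $j$ turns to 1, register $j$ is zero. Its target is the increment of $v$ over a window that no earlier target used. The vector $c_y$ has unit norm and $|\langle c_y,\Delta_j-u_j\rangle|>1/(4h)$, so each STEP on this register lowers $\|\Delta_j-u_j\|_2^2$ by at least

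$$\frac{2}{4h}\cdot\frac1{4h}-\frac1{16h^2}=\frac1{16h^2}.\tag{9}$$

This holds however the vectors $c_y$ change while the target is in use. A target $\Delta_j$ therefore receives at most $16h^2\|\Delta_j\|_2^2$ steps. The total is at most $16h^2E=O(n\ell^7)$.

*Other instructions.* Each CLEAR can be charged to a distinct earlier STEP on the same register. Each ASK follows another instruction to the same factor in the same iteration. There are $m$ START instructions. ∎

**Proof of Lemma 6.** Write $U_S=\min_{U\in S}U$, with $U_\emptyset=+\infty$. Fix $Y\subseteq\mathcal Y$ and an integer $p\ge0$. Suppose $U$ and $p$ further functions are drawn independently from any one distribution on $\mathcal U$. At each $y$, the function $U$ is strictly the smallest with probability at most $1/(p+1)$. By the minimax theorem, there is a distribution on sets $S'$ of size at most $p$ such that

$$\sum_{y\in Y}\Pr\big[U(y)<U_{S'}(y)\big]\le\frac{|Y|}{p+1}\qquad\text{for every }U\in\mathcal U.\tag{10}$$

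Call $S$ *good* for $y$ if $U_S(y)$ is at most a fixed median of $U_{S'}(y)$. A set drawn from the distribution is good for $y$ with probability at least $1/2$. So some set $S$ of size at most $p$ is good for at least half of $Y$.

If $S$ is good for $y$ and $U(y)<U_S(y)$, then $y$ contributes at least $1/2$ to (10). Thus each $U$ is below $U_S$ on at most $2|Y|/(p+1)$ of the states for which $S$ is good.

Apply this in rounds $i=0,1,\dots$, with $p=\lfloor L(2/3)^i\rfloor$. Start from $Y=\mathcal Y$, and remove the good states after each round. In round $i$ we have $|Y|\le2^{-i}|\mathcal Y|$. The union of the chosen sets has size at most $3L$, and each $U$ is below its minimum on at most

$$\sum_{i\ge0}2\Big(\frac34\Big)^i\frac{|\mathcal Y|}L=\frac{8|\mathcal Y|}L$$

states. ∎

**Proof of Lemma 7.** The gadgets are disjoint, so the point is $\epsilon$-optimal in each of them, with $\epsilon=1/(8k^2)\le1/(32q^2)$. Fix one gadget. Let $c^*_a=\max_{j\in V}A(a,j)$ and $\nu_a=(1+c^*_a)/2$. Making $a$ and $Z$ uniform, and choosing $c=c^*_a$ with a best column of $V$, gives the value

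$$2+\frac{\kappa}{q}\sum_a\nu_a.$$

In any feasible point, let $\rho$ be the marginal of $a$. Let $\eta=\max_a|\rho_a-1/q|$, and let $\omega$ be the mass of the labels $(a,c)$ with $c\ne c^*_a$.

By the triangle inequality for total variation, the two $(R,Z)$ factors together score at most

$$2-\tfrac12\sum_a|\rho_a-\rho_{a+1}|\le2-\eta.$$

Including the unary score, a state $((a,c),j)$ of the third factor scores at most $\kappa\nu_a-\frac\kappa2\mathbf 1[c\ne c^*_a]$. So the point is suboptimal by at least

$$\eta-\kappa q\eta+\frac{\kappa\omega}2=\frac\eta2+\frac{\omega}{4q}.$$

It follows that $\eta\le1/(16q^2)$ and $\omega\le1/(8q)$. For every $a$, the label $(a,c^*_a)$ therefore has more mass than $(a,1-c^*_a)$. ∎

**Proof of Lemma 8.** Tell the tree, after each read, whether it hit the chosen position of that cell. This can only help it. We may assume that no entry is read twice.

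At most $w^3/100$ cells are read $w/2$ times or more. A read in a cell with fewer than $w/2$ earlier reads hits with conditional probability at most $2/w$. The number of such hits is dominated by a binomial variable of mean at most $w^3/100$. By the Chernoff bound, it exceeds $w^3/50$ with probability at most $e^{-w^3/300}$. Outside this event, at most 3% of the cells are hit.

Given everything the tree has seen, the bits of the cells that were not hit are independent and uniform. By Hoeffding's inequality, more than $0.51w^3$ of them are guessed correctly with probability at most $e^{-w^3/5000}$. Outside both events, at most 54% of all guesses are correct. ∎
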